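# Kernel Thinning without Failure Events

Claude

*Autonomous unpublished manuscript*

## Abstract

The central guarantee for generalized kernel thinning (KT; Dwivedi and Mackey, 2022) is a dimension-free bound on the error with which KT-SPLIT integrates a fixed function in a reproducing kernel Hilbert space. Existing proofs set aside the runs in which a swapping probability is clipped, and then bound the chance of such a run. Here we give a direct proof, for the same algorithm and with the same constants, that treats all runs at once. One pointwise inequality shows that each step multiplies a normalized moment generating function by at most $1+\delta/2$. This removes the surrogate process, the coupling, the failure event and the union bound over steps, and it gives a stronger conclusion that holds at every confidence level. We then recover the maximum mean discrepancy guarantees for target KT, power KT and KT+. For the last two, Jensen's inequality replaces a uniform bound over $\mathbb R^d$, which removes a Lipschitz assumption and a $\log\log n$ factor.

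## 1 Introduction

Thinning replaces $n$ points by a much smaller coreset with nearly the same averages. A uniform subsample of $\sqrt n$ points typically has integration error of order $n^{-1/4}$. Dwivedi and Mackey (2022, Thm. 1) proved that the KT-SPLIT algorithm reduces this to $\mathcal O(\sqrt{\log n/n})$ for each function in the reproducing kernel Hilbert space (RKHS) of an arbitrary kernel. We refer to their paper as GKT and take this result as its main theorem. Its other three theorems extend the guarantee to maximum mean discrepancy (MMD).

KT-SPLIT chooses random signs whose bias is a linear function of the current error, clipped to $[-1,1]$. The known analysis needs the bias to be exactly linear. It therefore proves sub-Gaussianity for a surrogate process, identifies the surrogate with the algorithm on the event that no clipping occurs, bounds the probability of clipping at every step, and carries this event through all rounds of halving.

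**Our contributions.** First, we prove the main theorem by one induction on the algorithm itself (Sec. 2.1). Clipping is handled by a one-line comparison of two exponentials. The whole proof is App. B, and it uses nothing beyond Hoeffding's lemma and Markov's inequality. Second, the proof improves the failure probability from $\delta'+\Delta$ to $e^{\Delta/2}\delta'$, where $\Delta$ is fixed by the algorithm's parameters. Third, we derive the other three theorems of GKT (Secs. 2.2 and 3) without the $L^\infty$ coreset theory used there. No result from the kernel thinning or discrepancy literature is assumed.

**Related work.** KT-SPLIT descends from the self-balancing walk of Alweiss et al. (2021), which stops and declares failure when the bias leaves $[-1,1]$. See Bansal and Nikolov (2026, Sec. 10.1) for a recent exposition. The closest work to ours is the Hilbert space analysis of Dwivedi and Mackey (2024), on which GKT relies. From these papers we take the treatment of an unclipped step, which combines a linear contraction with a sub-Gaussian bound on the noise. The bound on the swapping parameter and the geometric sum over rounds are also due in substance to Dwivedi and Mackey, and we include short proofs of both.

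Later treatments of kernel halving (Carrell et al., 2025; Gong et al., 2026) still establish sub-Gaussianity only on a high-probability event. Unconditional bounds with no logarithmic factor are known for other sign distributions (Aden-Ali, 2026; Guo et al., 2026), but they do not describe the output of KT-SPLIT. To our knowledge, inequality (9) below and its use in place of a failure event are new.

**Notation.** A kernel $\mathbf k$ has RKHS $\mathcal H_{\mathbf k}$, norm $\|\cdot\|_{\mathbf k}$ and unit ball $\mathcal B_{\mathbf k}$. We write $\|\mathbf k\|_\infty=\sup_{x,y}|\mathbf k(x,y)|$ and $\mu f=\int f\,d\mu$. For point sequences $\mathcal S,\mathcal S'$ with empirical distributions $\mathbb Q,\mathbb Q'$, we set $\mathrm{MMD}_{\mathbf k}(\mathcal S,\mathcal S')=\sup_{f\in\mathcal B_{\mathbf k}}|\mathbb Qf-\mathbb Q'f|$. Finally, $t_+=\max(t,0)$ and $\mathrm{clip}(t)=\max(-1,\min(t,1))$.

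## 2 Generalized Kernel Thinning

Generalized KT takes points $\mathcal S_{\rm in}=(x_i)_{i=1}^n$, a split kernel $\mathbf k_{\rm split}$, a target kernel $\mathbf k$, an integer $m\ge1$ with $N\triangleq n/2^m\in\mathbb N$, and positive probabilities $(\delta_i)_{i=1}^{n/2}$. KT-SPLIT halves the input $m$ times and produces $2^m$ coresets $\mathcal S^{(m,\ell)}$ of size $N$. KT-SWAP then returns a coreset $\mathcal S_{\rm KT}$ whose $\mathrm{MMD}_{\mathbf k}$ to the input is no larger than that of any $\mathcal S^{(m,\ell)}$. App. A describes both stages.

As in GKT, the inputs are independent of the algorithm's randomness, so we condition on them and treat them as fixed. Let $\mathbb P_{\rm in}$ and $\mathbb P^{(\ell)}_{\rm split}$ be the empirical distributions of $\mathcal S_{\rm in}$ and $\mathcal S^{(m,\ell)}$. With $\delta^\star=\min_i\delta_i$, define

$$
K=\max_i\mathbf k_{\rm split}(x_i,x_i),\qquad
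\Lambda=\log\frac{6m}{2^m\delta^\star},\qquad
\sigma_m=\frac{2}{\sqrt3}\frac{\sqrt{K\Lambda}}{N},\qquad
\Delta=\sum_{j=1}^m\frac{2^{j-1}}m\sum_{i=1}^{n/2^j}\delta_i .
$$

For $\delta'\in(0,1)$, each theorem of GKT holds with probability at least $p_{\rm sg}=1-\delta'-\Delta$. This is vacuous when $\Delta\ge1$, so **we assume $\Delta<1$ throughout**. Then $e^{\Delta/2}\le1+\Delta$, and our success probability satisfies

$$
p\triangleq 1-e^{\Delta/2}\delta'\ \ge\ p_{\rm sg}.
$$

### 2.1 Single function guarantees for KT-SPLIT

The following result, proved in App. B, contains GKT's Thm. 1.

**Theorem 1 (Unconditional single function guarantee).** *For every $f\in\mathcal H_{\mathbf k_{\rm split}}$ and $\ell\in\{1,\dots,2^m\}$,*

$$
\mathbb E\exp\big(\mathbb P_{\rm in}f-\mathbb P^{(\ell)}_{\rm split}f\big)\le e^{\Delta/2}\exp\big(\tfrac12\sigma_m^2\|f\|^2_{\mathbf k_{\rm split}}\big).\tag{1}
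$$

*Hence, for every $\delta'\in(0,1)$, with probability at least $p\ge p_{\rm sg}$,*

$$
\big|\mathbb P_{\rm in}f-\mathbb P^{(\ell)}_{\rm split}f\big|\le\|f\|_{\mathbf k_{\rm split}}\,\sigma_m\sqrt{2\log(2/\delta')}.\tag{2}
$$

**Remark 1 (All confidence levels).** The experiments of GKT use $\delta_i=\frac1{2n}$, for which $\Delta=\frac14$. Then $p_{\rm sg}<\frac34$ however small $\delta'$ is, while $p\ge1-1.14\,\delta'$.

### 2.2 MMD guarantee for target KT

Let $\mathcal M_{\mathbf k}(\mathcal A,\varepsilon)$ be the logarithm of the least size of a set $\mathcal C\subset\mathcal B_{\mathbf k}$ such that each $f\in\mathcal B_{\mathbf k}$ is within $\varepsilon$ of a member of $\mathcal C$, uniformly on $\mathcal A$. GKT's covering argument, repeated in App. C, now gives its Thm. 2.

**Theorem 2 (MMD of target KT).** *If $\mathbf k_{\rm split}=\mathbf k$, then with probability at least $p$,*

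$$
\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm KT})\le\inf_{\varepsilon\in(0,1),\ \mathcal A\supset\mathcal S_{\rm in}}2\varepsilon+\frac1N\sqrt{\tfrac83K\Lambda\big[\log(4/\delta')+\mathcal M_{\mathbf k}(\mathcal A,\varepsilon)\big]}.\tag{3}
$$

## 3 Power KT and KT+

**Power kernel thinning.** We use GKT's notion of an $\alpha$-power kernel on $\mathbb R^d$.

**Definition 1 ($\alpha$-power kernel).** Set $\mathbf k_1=\mathbf k$. A kernel $\mathbf k_{1/2}$ is a $\frac12$-power of $\mathbf k$ if $\mathbf k(x,y)=(2\pi)^{-d/2}\int\mathbf k_{1/2}(x,z)\mathbf k_{1/2}(z,y)\,dz$. For $\alpha\in(\frac12,1)$, we require $\mathbf k$ and $\mathbf k_\alpha$ to be continuous and shift-invariant, with Fourier transforms $\hat\kappa$ and $\hat\kappa^\alpha$. By Bochner's theorem, this means that both transforms are nonnegative and integrable, and

$$
\mathbf k_\beta(x,y)=(2\pi)^{-d/2}\int e^{i\langle\omega,x-y\rangle}\hat\kappa(\omega)^\beta\,d\omega\qquad\text{for }\beta\in\{\alpha,1\}.
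$$

**Theorem 3 (MMD of power KT).** *Let $\mathbf k_{\rm split}=\mathbf k_\alpha$, where $\alpha\in[\frac12,1]$ and $H\triangleq\|\mathbf k_\alpha\|_\infty<\infty$. Suppose that $R\ge\max_i\|x_i\|_2$ satisfies*

$$
\sup_x\int_{\|z-x\|_2\ge R}\mathbf k_\alpha(x,z)^2\,dz\le(H/N)^2 .
$$

*Let $V=\frac{(4\pi)^{d/2}}{\Gamma(d/2+1)}R^d$ and $\mathfrak M=29\sqrt{\Lambda\log(4/\delta')}$. With probability at least $p$,*

$$
\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm KT})\le\Big(\frac HN\Big)^{\frac1{2\alpha}}(2\mathfrak M)^{1-\frac1{2\alpha}}\big(2+\sqrt V\,\mathfrak M\big)^{\frac1\alpha-1}.\tag{4}
$$

The proof is in App. D. GKT's Thm. 3 is (4) with the least admissible $R$ and with $\mathfrak M$ replaced by the larger quantity

$$
37\sqrt\Lambda\,\Big[\sqrt{\log(4/\delta')}+5\sqrt{d\log(2+Q)}\Big],
$$

where $Q\ge0$ depends on tail radii and on a Lipschitz constant of $\mathbf k_\alpha$. Thm. 3 therefore implies it. When $N=\sqrt n$, $\delta_i=\delta/n$ and $R=\mathcal O(\log n)$, the bound (4) has order $\big((\log n)^{1+2d(1-\alpha)}/n\big)^{1/(4\alpha)}$. This is GKT's rate for Laplace and Matérn kernels without its $\log\log n$ factor.

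**Kernel thinning+.** KT+ splits with $\mathbf k^\dagger=\mathbf k/\|\mathbf k\|_\infty+\mathbf k_\alpha/\|\mathbf k_\alpha\|_\infty$. The next result, proved in App. E, contains GKT's Thm. 4.

**Theorem 4 (Guarantees for KT+).** *Let $\mathbf k_{\rm split}=\mathbf k^\dagger$. For each $f\in\mathcal H_{\mathbf k}$ and each $\ell$, with probability at least $p$,*

$$
\big|\mathbb P_{\rm in}f-\mathbb P^{(\ell)}_{\rm split}f\big|\le\frac{\|f\|_{\mathbf k}}N\sqrt{\tfrac{16}3\|\mathbf k\|_\infty\Lambda\log(2/\delta')}.
$$

*Let $\mathbf M_{\rm target}$ be the right side of (3) with $\|\mathbf k\|_\infty$ in place of $K$, and let $\mathbf M_{\rm power}$ be the right side of (4). With probability at least $p$,*

$$
\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm KT})\le\min\big(\sqrt2\,\mathbf M_{\rm target},\ 2^{\frac1{2\alpha}}\mathbf M_{\rm power}\big).
$$

## 4 Discussion and Conclusions

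A clipped step of KT-SPLIT still moves against the current error, and this is enough to control its exponential moments. The analysis never needs to know whether clipping occurred. The resulting bound is unconditional, so it can be multiplied across rounds and averaged over test functions with no event to track. All four theorems of GKT follow. We have not revisited its covering number estimates for particular kernels, which can be inserted into Thm. 2 unchanged, or its corollary for functions outside the RKHS.

## References

I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 14–20, 2021.

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

N. Bansal and A. Nikolov. Discrepancy theory: An algorithmic and geometric perspective. arXiv:2608.00140, 2026.

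A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. *ICML*, 2025. arXiv:2502.12063.

R. Dwivedi and L. Mackey. Generalized kernel thinning. *ICLR*, 2022. arXiv:2110.01593.

R. Dwivedi and L. Mackey. Kernel thinning. *J. Mach. Learn. Res.*, 25, 2024. arXiv:2105.05842.

A. Gong, A. M. Carrell, R. Dwivedi, and L. Mackey. Express language modeling. arXiv:2606.10944, 2026.

H. Guo, D. A. Spielman, and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## A Details of KT-SPLIT and KT-SWAP

In Apps. A and B, norms and inner products are those of $\mathcal H_{\mathbf k_{\rm split}}$, and $\phi(x)=\mathbf k_{\rm split}(x,\cdot)$.

**KT-SPLIT.** Round $j=1,\dots,m$ divides each sequence from round $j-1$ into a left and a right child, starting from $\mathcal S_{\rm in}$. A division reads its parent in consecutive pairs and keeps a state $(\psi,\sigma)$, initially $(0,0)$. For the $i$-th pair $(x,\tilde x)$, put

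$$
v=\phi(x)-\phi(\tilde x),\qquad b=\|v\|,\qquad\delta=2^{j-1}\delta_i/m,\qquad\theta=2\log(2/\delta),
$$

$$
a=\max(b\sigma\sqrt\theta,\,b^2),\qquad z=\langle\psi,v\rangle/a,\qquad\tau=b\sigma/a,\qquad g=(1+\tau^2-2\sigma^2/a)_+ .
$$

One *step* draws a sign $\eta\in\{\pm1\}$ using fresh randomness and updates the state:

$$
\mathbb E[\eta\mid\psi]=-\mathrm{clip}(z),\qquad\psi'=\psi+\eta v,\qquad\sigma'^2=\sigma^2+b^2g.\tag{5}
$$

If $\eta=1$, then $x$ goes right and $\tilde x$ goes left. Otherwise they go the other way. If $b=0$, the pair is assigned in either order and the state is unchanged.

This is Alg. 1a of GKT in vector notation. Indeed, $\psi$ is the sum of $\phi$ over the right child minus its sum over the left child. The kernel sum computed there equals $\langle\psi,v\rangle$, and the swap probability $\min(1,\frac12(1-z)_+)$ is the probability that $\eta=1$. GKT interleaves the rounds in order to run online. This does not change the law of the output, since each division depends only on its ordered parent and its own coins.

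Given the parent, all of $v,b,\delta,\theta,\sigma,a,\tau,g$ are nonrandom. By the choice of $a$, we always have $\theta\tau^2\le1$.

**KT-SWAP.** This stage selects the coreset of least MMD among the $\mathcal S^{(m,\ell)}$ and a baseline subsequence. It then replaces each point in turn by the input point that minimizes the MMD. Keeping the current point is always allowed, so

$$
\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S_{\rm KT})\le\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S^{(m,1)}).\tag{6}
$$

## B Proof of Thm. 1: Unconditional single function guarantee

We use Hoeffding's (1963) lemma: if $\eta\in[-1,1]$, then $\mathbb Ee^{s\eta}\le e^{s\mathbb E\eta+s^2/2}$ for all real $s$.

Consider a step (5) in the division of a fixed parent. Define

$$
G(u)=\exp\big(\langle u,\psi\rangle-\tfrac12\sigma^2\|u\|^2\big),
$$

and define $G'$ in the same way from $(\psi',\sigma')$.

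**Lemma 1 (One step).** $\ \sup_u\mathbb E\,G'(u)\le(1+\delta/2)\sup_u\mathbb E\,G(u)$.

**Proof.** Assume $b>0$, fix $u$, and let $s=\langle u,v\rangle$. Replacing $(v,\eta)$ by $(-v,-\eta)$ preserves (5), so we may assume $s\ge0$. With $y=z-\sigma^2s/a$, expanding the square gives

$$
G(u+tv/a)=G(u)\,e^{ty-t^2\tau^2/2}\qquad\text{for all }t\in\mathbb R.\tag{7}
$$

If $z\ge1$, then $\eta=-1$. Otherwise $\mathbb E[\eta\mid\psi]\le-z$. By Hoeffding's lemma,

$$
\mathbb E[e^{s\eta}\mid\psi]\le\max\big(e^{-sz+s^2/2},\,e^{-s}\big).
$$

Since $s^2\le b^2\|u\|^2$, we also have $G'(u)\le G(u)e^{s\eta-gs^2/2}$. Using $g\ge1+\tau^2-2\sigma^2/a$ in the first entry of the maximum and $g\ge0$ in the second, we get

$$
\mathbb E[G'(u)\mid\psi]\le G(u)\max\big(e^{-sy-s^2\tau^2/2},\,e^{-s}\big).\tag{8}
$$

The first entry is the factor in (7) at $t=-s$. If the second entry is strictly larger, then $y>1-s\tau^2/2$, and $\theta\tau^2\le1$ gives

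$$
\theta y-\theta^2\tau^2/2\ \ge\ \theta-s/2-\theta/2\ \ge\ \log(2/\delta)-s .
$$

In that case $e^{-s}$ is at most $\delta/2$ times the factor in (7) at $t=\theta$. So, for every value of $\psi$,

$$
\boxed{\ \mathbb E[G'(u)\mid\psi]\ \le\ G(u-sv/a)+\tfrac\delta2\,G(u+\theta v/a).\ }\tag{9}
$$

Both arguments on the right are nonrandom, so taking expectations proves the lemma. $\square$

**Lemma 2 (Size of $\sigma$).** *Let $L\ge\log4$. If $b\le B$, $\theta\le2L$ and $\sigma^2\le B^2L$, then $\sigma'^2\le B^2L$.*

**Proof.** Substituting $a$ into (5) gives $\sigma'^2=\max\big(\sigma^2,\,(\sigma-b/\sqrt\theta)_+^2+b^2\big)$. The second entry is at most $(B\sqrt L-b/\sqrt{2L})^2+b^2$. This convex function of $b$ equals $B^2L$ at $b=0$, and at $b=B$ it equals $B^2(L+1-\sqrt2+\frac1{2L})\le B^2L$. $\square$

**Proof of Thm. 1.** Let $\mathbb P_0=\mathbb P_{\rm in},\mathbb P_1,\dots,\mathbb P_m=\mathbb P^{(\ell)}_{\rm split}$ be the empirical distributions along the path from the input to $\mathcal S^{(m,\ell)}$, and let $D_j=\mathbb P_{j-1}-\mathbb P_j$. Then $D_jf=\pm\frac{2^{j-1}}n\langle f,\psi\rangle$, where $\psi$ is the final state of the $j$-th division on this path and the sign is fixed by $\ell$. Set

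$$
L_j=\log\max\Big(4,\frac{4m}{2^j\delta^\star}\Big),\qquad\rho_j^2=\frac{4^jKL_j}{n^2},\qquad\Delta_j=\frac{2^{j-1}}m\sum_{i=1}^{n/2^j}\delta_i .
$$

Condition on the earlier rounds. The division starts with $G\equiv1$, so by Lem. 1 it ends with $\sup_u\mathbb EG(u)\le e^{\Delta_j/2}$. By Lem. 2 with $B=2\sqrt K$, it ends with $\sigma^2\le4KL_j$. Therefore

$$
\mathbb E\big[e^{D_jf}\mid\text{rounds }1,\dots,j-1\big]\le\exp\big(\tfrac12\Delta_j+\tfrac12\rho_j^2\|f\|^2\big).\tag{10}
$$

The tower rule now gives (1), once we check that $\sum_j\rho_j^2\le\sigma_m^2$.

We have $n\delta^\star/2\le\Delta<1$. If $n>2$, this gives $\frac{4m}{2^m\delta^\star}>2mN\ge4$. Then, since $4\cdot2^{1/3}<6$,

$$
\sum_{j=1}^m\rho_j^2\le\frac K{N^2}\sum_{r\ge0}4^{-r}(L_m+r\log2)=\frac{4K}{3N^2}\log\frac{4\cdot2^{1/3}m}{2^m\delta^\star}\le\sigma_m^2 .
$$

If $n=2$, the claim reads $L_1\le\frac43\log(3/\delta^\star)$, which holds because $\delta^\star<1$ and $4^3<3^4$.

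Finally, apply (1) to $\pm\lambda f$ and optimize Markov's inequality over $\lambda>0$. The absolute error exceeds $t\sigma_m\|f\|$ with probability at most $2e^{\Delta/2}e^{-t^2/2}$. Taking $t=\sqrt{2\log(2/\delta')}$ gives (2). $\square$

## C Proof of Thm. 2: MMD of target KT

Fix $(\mathcal A,\varepsilon)$ with a finite minimal cover $\mathcal C$. Apply (2) to each member of $\mathcal C$, with $\ell=1$ and with $\delta'/|\mathcal C|$ in place of $\delta'$. With probability at least $p$, every member has error at most $\sigma_m\sqrt{2\log(2|\mathcal C|/\delta')}$.

Both empirical distributions are supported in $\mathcal A$, so passing from $\mathcal C$ to $\mathcal B_{\mathbf k}$ adds at most $2\varepsilon$. With (6), this gives the bound for the pair $(\mathcal A,\varepsilon)$. These bounds are nonrandom, so continuity of probability along a sequence decreasing to their infimum gives (3). $\square$

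## D Proof of Thm. 3: MMD of power KT

Use the notation of App. B with $\ell=1$. Put $\mathbf h=\mathbf k_\alpha$ and

$$
D=\sum_jD_j,\qquad W_j(z)=D_j\mathbf h(z,\cdot),\qquad W=\sum_jW_j .
$$

We follow GKT in interpolating between two norms of $W$, and Dwivedi and Mackey (2024) in splitting the $L^2$ norm over a ball and its complement. Those papers control the norms through a uniform bound on $|W|$. We use averages instead, by way of a standard fact (cf. Wainwright, 2019, Thm. 2.6).

**Lemma 3 (Averaging).** *Let $X$ be a jointly measurable random function with $\mathbb Ee^{\lambda X(z)}\le Ce^{\lambda^2\nu^2/2}$ for all real $\lambda$ and all $z$, where $\nu>0$. For every fixed probability measure $\mu$,*

$$
\mathbb E\exp\big(\mu(X^2)/(4\nu^2)\big)\le\sqrt2\,C .
$$

**Proof.** Integrating the hypothesis over $\lambda\sim\mathcal N(0,\frac1{2\nu^2})$ gives $\mathbb Ee^{X(z)^2/(4\nu^2)}\le\sqrt2\,C$. Now integrate over $z\sim\mu$ and apply Jensen's inequality. $\square$

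**Interpolation.** We first show that

$$
\mathrm{MMD}_{\mathbf k}(\mathcal S_{\rm in},\mathcal S^{(m,1)})\le\|W\|_{\mathbf h}^{2-\frac1\alpha}\,\|W\|_{L^2}^{\frac1\alpha-1}.\tag{11}
$$

The square of the left side is $\iint\mathbf k\,dD\,dD$, so the cases $\alpha\in\{\frac12,1\}$ follow directly from Def. 1. For the other cases, let $d\xi(\omega)=(2\pi)^{-d/2}\,|\int e^{i\langle\omega,x\rangle}dD(x)|^2\,d\omega$. By Def. 1 and Plancherel's theorem,

$$
\iint\mathbf k\,dD\,dD=\xi(\hat\kappa),\qquad\|W\|_{\mathbf h}^2=\xi(\hat\kappa^\alpha),\qquad(2\pi)^{-d/2}\|W\|_{L^2}^2=\xi(\hat\kappa^{2\alpha}).
$$

Since $\hat\kappa=(\hat\kappa^\alpha)^{2-1/\alpha}(\hat\kappa^{2\alpha})^{1/\alpha-1}$, Hölder's inequality gives (11).

**Pointwise bounds.** If $K=0$, then $W=0$ and we are done. Otherwise set

$$
C=e^{\Delta/2},\qquad t=\sqrt{\log(4/\delta')},\qquad\nu=\sigma_m\sqrt H,\qquad\nu_j=\rho_j\sqrt H .
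$$

We have $\|\mathbf h(z,\cdot)\|_{\mathbf h}\le\sqrt H$. By (1), $W$ satisfies the hypothesis of Lem. 3 with $(C,\nu)$. By (10), $W_j$ satisfies it with $(C,\nu_j)$, conditionally on the earlier rounds. Also, $K\le H$ and $100/\sqrt3<58$ give

$$
50\,\nu t\le2\mathfrak MH/N.\tag{12}
$$

**The $L^2$ norm.** The ball $\{\|z\|_2\le2R\}$ has volume $V$. Every point outside it is at distance at least $R$ from the inputs, and $|D|$ has total mass at most $2$. By the triangle inequality, the $L^2$ norm of $W$ outside the ball is at most $2H/N$.

Inside the ball, which we may ignore if $R=0$, apply Lem. 3 with $\mu$ uniform and then Markov's inequality. Except with probability $\sqrt2\,C\delta'/4$,

$$
\|W\|_{L^2}\le2H/N+2\nu t\sqrt V\le(H/N)\big(2+\sqrt V\,\mathfrak M\big).\tag{13}
$$

**The RKHS norm.** The measure $D_j$ is obtained by attaching a sign to each point of $\mathbb P_{j-1}$. Hence

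$$
\|W_j\|_{\mathbf h}^4=(D_jW_j)^2\le\mathbb P_{j-1}(W_j^2).
$$

Let $\Phi(x)=e^{x^4}$, $w_j=\sqrt{2\nu_j}$ and $w=\sum_jw_j$. Lem. 3, applied conditionally with $\mu=\mathbb P_{j-1}$, gives $\mathbb E\,\Phi(\|W_j\|_{\mathbf h}/w_j)\le\sqrt2\,C$. Since $\Phi$ is convex and increasing on $[0,\infty)$,

$$
\mathbb E\,\Phi(\|W\|_{\mathbf h}/w)\le\sum_j\frac{w_j}w\,\mathbb E\,\Phi(\|W_j\|_{\mathbf h}/w_j)\le\sqrt2\,C .
$$

Next, $L_{j-1}\le L_j+\log2\le\frac32L_j$, so $w_{j-1}/w_j\le(3/8)^{1/4}<4/5$. Thus $w^2\le25w_m^2\le50\nu$. By Markov's inequality and (12), except with probability $\sqrt2\,C\delta'/4$,

$$
\|W\|_{\mathbf h}^2\le w^2t\le2\mathfrak MH/N.\tag{14}
$$

The two exceptional probabilities sum to less than $C\delta'=1-p$. Substituting (13) and (14) into (11) and using (6) proves (4). $\square$

## E Proof of Thm. 4: Guarantees for KT+

As in GKT, we use two standard facts (Aronszajn, 1950). For kernels $\mathbf k,\mathbf k'$, a constant $c>0$ and $f\in\mathcal H_{\mathbf k}$, we have $\|f\|_{\mathbf k+\mathbf k'}\le\|f\|_{\mathbf k}$ and $\|f\|_{c\mathbf k}=\|f\|_{\mathbf k}/\sqrt c$. For $\mathbf k_{\rm split}=\mathbf k^\dagger$ we therefore have

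$$
K\le2,\qquad\|f\|_{\mathbf k^\dagger}\le\sqrt{\|\mathbf k\|_\infty}\,\|f\|_{\mathbf k},\qquad\|\mathbf k_\alpha(z,\cdot)\|_{\mathbf k^\dagger}\le H .
$$

The first two inequalities turn (2) into the stated single function bound. Using that bound in App. C gives the MMD bound $\sqrt2\,\mathbf M_{\rm target}$.

By the third inequality, App. D applies with $\nu=\sigma_mH$ and $\nu_j=\rho_jH$. Since $K\le2$, the right sides of (12), (13) and (14) grow by a factor of at most $\sqrt2$. This gives the MMD bound $2^{1/(4\alpha)}\mathbf M_{\rm power}\le2^{1/(2\alpha)}\mathbf M_{\rm power}$.

Each of the two MMD bounds is nonrandom and holds with probability at least $p$, so the smaller one does too. $\square$
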